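# Three Instrument Values Can Identify a Homothetic Function of Any Number of Endogenous Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=H[g(X),\varepsilon]$, where $X$ contains $d$ endogenous inputs, $g$ is linearly homogeneous, and $\varepsilon$ has unknown dimension. The control function estimator of $g$ in Lewbel and Linton (2003) needs instruments that move $X$ continuously in $d$ dimensions. We determine how little variation can suffice. Suppose that $g$ is concave and differentiable, all inputs are essential and have full support, and mean output given the control increases with $g$. Suppose also that the instrument has finitely many values, with first stage means in general position, none dominating another. For $d\ge3$, $g$ is identified if and only if there is no price vector at which all these means cost the same. For $d=2$ there is an arithmetic exception. Three instrument values can therefore identify $g$ for any $d$, while two never do. The saving has a statistical cost. With $p$ derivatives, no finite instrument gives a pointwise minimax rate faster than $n^{-p/(2p+d)}$, and for $d\ge3$ suitable instruments attain this exponent near the Cobb–Douglas function. With lognormal inputs and at most $d$ instrument values, no polynomial rate is possible.

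*JEL Codes:* C14, C26, D24.

*Keywords:* Control Function; Discrete Instrument; Homothetic Function; Identification; Minimax Rate; Production Function.

## 1 Introduction

Let $Y$ be an observed output, $X$ a vector of $d\ge2$ positive inputs, and $Z$ an instrument. Suppose that

$$Y=H[g(X),\varepsilon],\qquad U=X-E(X\mid Z),\qquad \varepsilon\perp Z\mid U, \tag{1}$$

where $H$ and $g$ are unknown and $g$ is linearly homogeneous. The function $g$ describes the isoquants, so it determines all rates and elasticities of substitution.

Lewbel and Linton (2003, 2007) estimate homothetic functions by matching input bundles that have equal expected output. With exogenous inputs and a sufficient number $p$ of derivatives, their estimator of $g$ converges at rate $n^{-p/(2p+d-1)}$. Section 6.2 of the 2003 paper extends the method to (1) by treating $U$ as a covariate. Their rectangular support assumption then requires $X$ to range over its whole support when $U$ is fixed. The first stage $E(X\mid Z)$ must therefore have a $d$-dimensional support.

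This paper studies instruments with a finite number $K$ of values. Given $U$, only $K$ bundles are then observed, and the data reveal only how $g$ ranks them. We consider concave, differentiable technologies with essential inputs and full support. We assume that the $K$ mean bundles are in general position and that a move between any two raises some inputs and lowers others.

For $d\ge3$, Theorem 1 shows that $g$ is identified exactly when the instrument changes mean cost at every price vector. This holds for an open set of three-valued instruments, however large $d$ is. By comparison, a linear instrumental variables model needs $d+1$ values. For $d=2$, Theorem 2 shows that an instrument identifies every such technology unless the slopes between its mean bundles lie in a geometric progression.

We also show what is lost. Under any finite instrument, the gain of one dimension in the Lewbel–Linton rate disappears. If $K\le d$ and the inputs are lognormal, the minimax error falls more slowly than every power of $n$, even when $g$ can be estimated consistently.

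Control function methods with continuous instruments are developed by Newey, Powell and Vella (1999), Blundell and Powell (2003), and Imbens and Newey (2009). Torgovitsky (2015) and D'Haultfœuille and Février (2015) obtain identification from discrete instruments when the outcome is monotonic in a scalar disturbance. Gunsilius (2023) gives a multivariate extension under conditions on the first stage distributions. The idea of composing instrument shifts and studying the resulting orbits comes from these papers. Their maps are determined by the first stage, whereas ours depend on the unknown $g$.

Masten and Torgovitsky (2016) and Newey and Stouli (2021) allow discrete instruments and multidimensional disturbances. They take the dependence on either $X$ or the control to have a known finite-dimensional form. Their models are not nested with (1). For a Cobb–Douglas function with random coefficients, their nonsingularity condition requires $K\ge d+1$. Vytlacil and Yildiz (2007) match across instrument values in a weakly separable model with a binary endogenous regressor. We know of no earlier result that identifies a nonparametric $g$ in (1) from a finite instrument.

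Our proof leads to maps that exchange the ends of parallel chords. With two directions in the plane, these generate the chess billiard; see John (1941) and Nogueira and Troubetzkoy (2020). Inscribed polygons with sides in prescribed directions are the obstruction to uniqueness in Gardner and McMullen (1980), and closed hexagons are classical in web geometry (Blaschke and Bol, 1938). The main new step here is a rigidity theorem for chord maps on the boundary of an orthant of any dimension.

Section 2 treats identification, and Section 3 gives a consistent estimator. Section 4 contains the bounds on convergence rates, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Identification

Let $C=(0,\infty)^d$, and let $\mathbf 1$ be the vector of ones. Let $\mathcal M$ be the set of positive, nondecreasing, linearly homogeneous functions on $C$ with $g(\mathbf 1)=1$. Every $g\in\mathcal M$ satisfies

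$$|\log g(x)-\log g(y)|\le\max_a|\log(x_a/y_a)|. \tag{2}$$

Let $\mathcal G$ consist of those $g\in\mathcal M$ that are concave, differentiable, and extend continuously by zero to $\partial C$. The last property says that every input is essential. Examples include Cobb–Douglas functions and CES functions with elasticity of substitution below one.

**ASSUMPTION A1.** Model (1) holds with $g\in\mathcal G$. The instrument takes the values $1,\dots,K$, each with positive probability. The function $h(\gamma,u)=E[H(\gamma,\varepsilon)\mid U=u]$ is continuous, and strictly increasing in $\gamma>0$.

**ASSUMPTION A2.** $X$ takes values in $C$, and its support given each value of $Z$ is $\bar C$.

Define

$$\pi_j=E(X\mid Z=j),\qquad D=\{\pi_k-\pi_j:j\ne k\},\qquad V=\operatorname{span}D .$$

**ASSUMPTION A3.** (a) Each $\delta\in D$ has a positive coordinate, a negative coordinate, and no zero coordinate. (b) No two coordinates are proportional as linear functions on $V$.

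**CONDITION R.** There is no nonzero price vector $q\ge0$ with $q^\top\pi_1=\dots=q^\top\pi_K$.

Assumption A3 and Condition R involve only the observable means. Assumption A3(b) implies $\dim V\ge2$. By the separating hyperplane theorem, Condition R is equivalent to $V\cap C\neq\emptyset$. It is weaker than the linear rank condition $V=\mathbb R^d$.

We call $g$ *identified* if no model satisfying A1 with a different member of $\mathcal G$ gives the same distribution of $(Y,X,Z)$. Under A1 and A2, that distribution determines

$$r_j(x)=E(Y\mid X=x,Z=j)=h[g(x),x-\pi_j],\qquad x\in C. \tag{3}$$

For $\delta=\pi_k-\pi_j$ and $x,x+\delta\in C$, it follows that

$$\operatorname{sign}[r_k(x+\delta)-r_j(x)]=\operatorname{sign}[g(x+\delta)-g(x)]. \tag{4}$$

These signs exhaust the information about $g$. Suppose that $\tilde g\in\mathcal G$ produces the same signs, and set both functions to zero outside $C$. Let $\lambda(\cdot,u)$ interpolate linearly between $(0,0)$ and the points $(\tilde g(\pi_j+u),g(\pi_j+u))$, with slope one beyond the last point. Then $\lambda$ is continuous, and strictly increasing in its first argument. Moreover $Y=H[\lambda(\tilde g(X),U),\varepsilon]$, which is a model satisfying A1 with index $\tilde g$ and disturbance $(\varepsilon,U)$.

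For identification we need only the following weak form of agreement:

$$g(x+\delta)>g(x)\ \Longrightarrow\ \tilde g(x+\delta)\ge\tilde g(x)\qquad(\delta\in D;\ x,x+\delta\in C). \tag{5}$$

**THEOREM 1.** *Let $d\ge3$ and let Assumptions A1–A3 hold. Then $g$ is identified if and only if Condition R holds. Under Condition R, $g$ is the only $\tilde g\in\mathcal M$ that satisfies (5).*

**PROOF.** Suppose that Condition R fails for $q$, scaled so that $q^\top\mathbf 1=1$. The function $\tilde g(x)=[g(x)\,q^\top x]^{1/2}$ belongs to $\mathcal G$. It differs from $g$, because $q^\top x$ does not vanish on all of $\partial C$. Since $q^\top\delta=0$ for $\delta\in D$, it produces the same signs in (4). Hence $g$ is not identified. Sufficiency is proved in Appendix A.1. ■

With two inputs, A3 implies Condition R, but a different obstruction appears. Write $s_\delta=-\delta_2/\delta_1$.

**THEOREM 2.** *Let $d=2$ and let Assumptions A1–A3 hold. If the numbers $\log s_\delta$, $\delta\in D$, are not contained in any set $c+a\mathbb Z$ with $a>0$, then $g$ is identified and is the only $\tilde g\in\mathcal M$ that satisfies (5). Otherwise $g(x)=\sqrt{x_1x_2}$ is not identified.*

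**PROOF.** The first claim is proved in Appendix A.1. For the second, put $t=\log(x_2/x_1)$. On a line in direction $\delta$, the function $g$ takes equal values at $(x_1,x_2)$ and $(x_2/s_\delta,s_\delta x_1)$. This exchange sends $t$ to $2\log s_\delta-t$.

Let $\chi$ be smooth, even and nonconstant, with period $a$. Then $\tilde g\propto g\exp[\eta\chi(t-c)]$ also takes equal values at these pairs. Write $\tilde g=x_1e^{f(t)}$. Since $f''+(f')^2-f'=-1/4+O(\eta)$, for small $\eta$ we have $\tilde g\in\mathcal G$, and $\tilde g$ is strictly concave along each such line. Two strictly concave functions with these same pairs rank the points of the line identically. ■

**COROLLARY 1.** *Under Assumptions A1 and A2, a two-valued instrument never identifies $g$. For every $d\ge2$, there are three mean vectors for which every $g\in\mathcal G$ is identified.*

**PROOF.** Let $K=2$. The necessity argument in Theorem 1 uses neither A3 nor $d\ge3$, so it applies if Condition R fails. If Condition R holds, one mean strictly dominates the other, and all members of $\mathcal G$ produce the same signs in (4). Examples 1 and 2 below prove the second claim. ■

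### 2.1 Matching

Call $x,y\in C$ *matched* if $y-x$ is a multiple of some $\delta\in D$, $g(x)=g(y)$, and $g$ is not constant between them. Any $\tilde g\in\mathcal M$ satisfying (5) takes equal values at matched points.

To see this, use homogeneity and $D=-D$ to arrange that $y=x+\delta$. By concavity, the slope of $g$ along $\delta$ is positive at $x$ and negative at $y$. Sliding the pair slightly backward or forward therefore gives either strict ranking. Now apply (5) to $\delta$ and $-\delta$, and use continuity.

Homogeneity thus turns a single instrument shift into all chords of an isoquant in one direction. The ratio $\tilde g/g$ is constant along every chain of such chords. The difficulty is that the chains depend on the unknown isoquant. Seen from far away, however, every isoquant with essential inputs looks like $\partial C$. The proof follows the chains outward and solves a piecewise linear problem on $\partial C$ that does not involve $g$.

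### 2.2 Short Examples

1. Let $d\ge3$ and $\pi_{ja}=1+(j-t_a)^2$ for $j=1,2,3$. Choose distinct numbers $t_a$ outside $\{3/2,2,5/2\}$, with one below $3/2$ and one above $5/2$. Then A3 holds. Condition R holds because $\pi_1-2\pi_2+\pi_3=2\cdot\mathbf 1$. Both survive small changes in the three means.

2. For $d=2$, the means $(1,5),(2,2),(3,1)$ give slopes $1,2,3$ and identify every $g\in\mathcal G$. The means $(1,7),(2,3),(4,1)$ give slopes $1,2,4$ and do not identify $\sqrt{x_1x_2}$. Both satisfy the linear rank condition.

3. If every mean input is strictly increasing in $j$, the signs in (4) are the same for all $g\in\mathcal G$. Such an instrument reveals nothing about $g$, even if $V=\mathbb R^d$. So the sign requirement in A3(a) cannot simply be dropped.

4. Let $g(x)=q^\top x$, with $q\in C$ and $q^\top\delta\ne0$ for all $\delta\in D$. All nearby linear functions produce the same signs. So the requirement that inputs be essential cannot simply be dropped either.

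## 3 Estimation

Let $\omega\ge0$ be a Lipschitz function on $\mathbb R^d$ that vanishes outside $C$ and at infinity. Write $x^j=\pi_j+u$. For $\tilde g\in\mathcal M$, define

$$Q(\tilde g)=\max_{j\ne k}\ \sup_{u:\,x^j,x^k\in C}\ \min\left\{\omega(x^j),\ \omega(x^k),\ [r_k(x^k)-r_j(x^j)]_+,\ \left[\log\frac{\tilde g(x^j)}{\tilde g(x^k)}\right]_+\right\}.$$

This measures the worst violation of (5). Form $\widehat Q$ by substituting estimators $\widehat\pi_j$ and $\widehat r_j$. Let $\widehat g$ minimize $\widehat Q$ over $\mathcal M$ to within $1/n$.

**THEOREM 3.** *Let the conditions for identification in Theorem 1 or 2 hold, and let $\omega>0$ on $C$. Suppose that each $\widehat\pi_j$ is consistent and each $\widehat r_j$ is uniformly consistent on compact subsets of $C$. Then $\widehat g$ is uniformly consistent on compact subsets of $C$.*

**PROOF.** By (2), $\mathcal M$ is compact under locally uniform convergence. For each $\eta>0$, the set $\{\omega\ge\eta\}$ is a compact subset of $C$, and points outside it contribute at most $\eta$ to either criterion. Hence $Q$ is continuous and $\sup_{\mathcal M}|\widehat Q-Q|=o_p(1)$. By (4), $Q(\tilde g)=0$ exactly when (5) holds, that is, when $\tilde g=g$. Thus $Q(\widehat g)=o_p(1)$, while $Q$ is bounded away from zero outside each neighborhood of $g$. ■

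## 4 Rates of Convergence

**ASSUMPTION B.** We observe $n$ independent draws from $Y=h[g(X),U]+e$, where $e$ is standard normal and independent of $(X,Z)$. The distribution of $(X,Z)$ is fixed, and $Z$ has $K$ values with distinct means $\pi_j$. Given $Z=j$, the vector $X$ has finite variance and a continuous positive density on $C$, bounded by a constant times $(1+\|x\|)^{-d-1}$.

Fix an integer $p\ge2$ and $0<\rho\le1/2$. Let $g_0(x)=(x_1\cdots x_d)^{1/d}$. Define $\mathcal P(\rho)$ as the set of $p$ times continuously differentiable pairs $(g,h)$, with $g\in\mathcal G$, that satisfy two bounds. First, all derivatives of $\log(g/g_0)$ with respect to $\log x$, of orders $0$ to $p$, are at most $\rho$ in absolute value. Second,

$$\min(1,\gamma)^{|\alpha|}\,\big|(\gamma\partial_\gamma)^i\partial_u^\alpha[h(\gamma,u)-\log\gamma]\big|\le\rho,\qquad i+|\alpha|\le p. \tag{6}$$

On compact sets these are ordinary smoothness bounds. They imply $\gamma\,\partial_\gamma h\ge1/2$, so A1 holds with $\varepsilon=(e,U)$.

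Call $a_n$ a *lower rate* at $x^*$ if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\widehat g}\ \sup_{\mathcal P(\rho)}\Pr\big[|\widehat g(x^*)-g(x^*)|\ge ca_n\big]>0 .$$

The infimum is over all estimators, including those that know the distribution of $(X,Z)$.

**THEOREM 4.** *Let Assumption B hold. For almost every $x^*\in C$:*

*(a) $n^{-p/(2p+d)}$ is a lower rate.*

*(b) If $V\ne\mathbb R^d$, as is the case whenever $K\le d$, and $X$ is lognormal given $Z$, then $\exp(-c'\sqrt{\log n})$ is a lower rate for some $c'>0$.*

The rate in (a) is that of an unrestricted regression on $d$ variables. The next theorem shows that, for $d\ge3$, its exponent is the best possible in a bound that covers all finite instruments.

**THEOREM 5.** *Let $d\ge3$ and $x^*\in C$. There exist $K$, a nonempty open set of means $(\pi_1,\dots,\pi_K)$, a radius $\rho>0$, and a weight $\omega$ with the following property. Under Assumption B with means in that set, the estimator of Section 3, based on sample means and local polynomial regressions, satisfies*

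$$\widehat g(x^*)-g(x^*)=O_p\big[(\log n/n)^{p/(2p+d)}\log n\big]$$

*uniformly over $\mathcal P(\rho)$.*

## 5 Extensions and Conclusions

In model (1) under A1 and A2, the smallest number of instrument values that can identify $g$ is three, for any number of inputs. The sufficiency proofs use only (5). It is therefore enough that some subset of the instrument's values meets the conditions of Theorem 1 or 2. The proofs also apply to any quantile or other functional that has the form (3). Exogenous covariates $w$ in $H[g(x),w,\varepsilon]$ can be handled by imposing the assumptions conditionally on $w$.

The results have three limits.

- They concern $g$. Equation (3) reveals $h(\cdot,u)$ at no more than $K$ points, so returns to scale need further restrictions.
- The first stage is additive in the levels of the inputs, as in Lewbel and Linton (2003). Under A2 the support of $U$ depends on $Z$, so $U$ is mean independent of $Z$ but not fully independent.
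- When $K\le d$, identification relies on extreme input ratios. The construction for Theorem 4(b) shows that $g_0$ is then not identified if those ratios are bounded.

We have not determined the minimax rate for every instrument with $V=\mathbb R^d$.

## A Appendix

Let $e_a$ be the $a$th unit vector. Define the open facets and their union by

$$F_a=\{x:x_a=0,\ x_b>0\text{ for }b\ne a\},\qquad F=\bigcup_aF_a .$$

Under A3(a), the line through $x\in\partial C$ in direction $\delta\in D$ meets $\bar C$ in a bounded segment, possibly a point, with $x$ as one end. Let $T_\delta x$ be the other end:

$$T_\delta x=x+\Big(\min_{\delta_b<0}\frac{x_b}{|\delta_b|}-\min_{\delta_a>0}\frac{x_a}{\delta_a}\Big)\delta .$$

This is a continuous, piecewise linear involution of $\partial C$. It commutes with scaling and preserves null sets.

A function $\psi:F\to\mathbb R$ is *invariant* if $\psi(T_\delta x)=\psi(x)$ whenever $\delta\in D$ and both points lie in $F$. It is *regular* if, for some constant $c$,

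$$|\psi(x)-\psi(y)|\le c\max_{b\ne a}|\log(x_b/y_b)|\qquad(x,y\in F_a,\ 1\le a\le d).$$

Put $F^*=F\cap V$ if $\dim V=2$, and $F^*=F$ if $\dim V\ge3$. When $\dim V=2$, A3(b) implies that a nonzero vector in $V$ has at most one zero coordinate. In that case $F^*=(V\cap\partial C)\setminus\{0\}$.

### A.1 Proof of Sufficiency in Theorems 1 and 2

The proof uses Lemmas 1 and 3 of Section A.4. Let $\tilde g\in\mathcal M$ satisfy (5), and put

$$\varphi=\arctan\log(\tilde g/g).$$

This function is continuous, bounded by 2 in absolute value, and homogeneous of degree zero. By Section 2.1, it takes equal values at matched points. We must show that it is constant.

**A LIMIT ON THE BOUNDARY.** Take $\epsilon_m\downarrow0$. For $x\in F_a$, let $t_m(x)\in(0,1)$ solve $g(x+te_a)=\epsilon_m$. By concavity, there is exactly one solution once $\epsilon_m<g(x+e_a)$. Define $\psi_m(x)=\varphi(x+t_m(x)e_a)$.

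If $x\le y$ in $F_a$, then $t_m(y)\le t_m(x)$. Hence

$$y+t_m(y)e_a\le\max_{b\ne a}(y_b/x_b)\,[x+t_m(x)e_a].$$

Monotonicity and homogeneity of $\tilde g$ now give

$$\psi_m(y)-\psi_m(x)\le\sum_{b\ne a}\log(y_b/x_b)\qquad(x\le y\text{ in }F_a). \tag{7}$$

Thus $\sum_{b\ne a}\log x_b-\psi_m(x)$ is nondecreasing in each coordinate. Helly's selection argument gives a subsequence and a limit $\psi$ that satisfies (7) and is continuous almost everywhere. At each continuity point $x$, we have $\psi_m(x_m)\to\psi(x)$ whenever $x_m\to x$. Consequently, at each continuity point $y\in F$,

$$g(y_m)=\epsilon_m,\quad y_m\to y\quad\Longrightarrow\quad\varphi(y_m)\to\psi(y). \tag{8}$$

Suppose that $x$ and $T_\delta x$ are both continuity points in $F$. On the chord between them, $g$ is positive in the interior and zero at the ends. The two points of the chord at level $\epsilon_m$ are matched and converge to the ends. So (8) gives $\psi\circ T_\delta=\psi$ almost everywhere.

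**THE LIMIT IS CONSTANT ON $F^*$.** For $\sigma>0$, let $\psi^\sigma(x)=\sigma^{-1}\int_0^\sigma\psi(e^sx)\,ds$. If $e^{-\eta}x\le y\le e^\eta x$, then (7) and boundedness give

$$\psi^\sigma(y)\le\psi^\sigma(e^{-\eta}x)+2d\eta\le\psi^\sigma(x)+(2d+4/\sigma)\eta .$$

Hence $\psi^\sigma$ is regular. It is invariant almost everywhere by Fubini's theorem, and so everywhere by continuity. By Lemma 3, it equals a constant $c_\sigma$ on $F^*$.

Inequality (7) also gives

$$\psi^\sigma(x)-d\sigma\le\psi(x)\le\psi^\sigma(e^{-\sigma}x)+d\sigma .$$

Letting $\sigma\to0$ shows that $\psi$ equals a constant $c$ on $F^*$. If $x\in F^*$ and $e^{-\eta}x\le y\le e^\eta x$, then (7) gives $|\psi(y)-c|\le2d\eta$. So every point of $F^*$ is a continuity point, and (8) holds there with limit $c$.

**CONCLUSION.** Fix $x\in C$ and $\eta>0$. Lemma 1 and (8) give $|\varphi(x)-c|\le\eta$. Hence $\varphi$ is constant. Since $\varphi(\mathbf 1)=0$, we have $\tilde g=g$. ■

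### A.2 Proof of Theorem 4

We compare $(g_0,\log\gamma)$ with a pair $(g_1,h_1)\in\mathcal P(\rho)$, where $g_1=g_0e^B$ and $B$ is homogeneous of degree zero. We use the two-point bound in Tsybakov (2009, Theorem 2.2). It implies that $|g_1(x^*)-g_0(x^*)|$ is a lower rate if the two sample distributions have bounded Kullback–Leibler divergence, or total variation distance tending to zero.

If $B(\mathbf 1)=0$ and $B$ has small $C^2$ norm in $\log x$, then $g_1\in\mathcal G$. Indeed, the matrix with entries $x_ax_b\,\partial_{ab}g_1/g_1$ annihilates $\mathbf 1$ and is close to $-I/d$ on $\mathbf 1^\perp$. So $g_1$ is concave, and a positive concave function on $C$ is nondecreasing.

Below, $\kappa:\mathbb R\to[0,1]$ is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. The constant $c>0$ is small, and $l=\log g_0$.

**PART (a).** Take $x^*$ off the diagonal with $\nabla l(x^*)^\top\delta\ne0$ for all $\delta\in D$. Let $\theta(x)=\log x-l(x)\mathbf 1$ and $\eta=n^{-1/(2p+d)}$. Define

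$$B(x)=c\eta^p\kappa\big(\|\theta(x)-\theta(x^*)\|/\eta\big),$$

$$h_1(\gamma,u)=\log\gamma-\sum_{j:\,\pi_j+u\in C}B(\pi_j+u)\,\kappa\Big(\frac{\log\gamma-l(\pi_j+u)}{\eta}\Big).$$

Where the $j$th summand is nonzero, all coordinates of $\pi_j+u$ are of order $\gamma$. Each derivative in $u$ therefore costs a factor $O(1/(\eta\gamma))$, and each application of $\gamma\partial_\gamma$ costs $O(1/\eta)$. So $(g_1,h_1)\in\mathcal P(\rho)$ for small $c$ and large $n$.

Given $Z=k$, the $k$th summand cancels the change in $\log g$ exactly. The two regression functions thus differ by at most $Kc\eta^p$. They differ only if, for some $j\ne k$, the vectors $\delta=\pi_k-\pi_j$ and $x=X-\delta\in C$ satisfy

$$B(x)\ne0,\qquad|l(x+\delta)-l(x)|\le3\eta . \tag{9}$$

Write $x=v/t$ with $\|v\|=1$. The first condition confines $v$ to a set of area $O(\eta^{d-1})$. The second says that $f(t)=l(v+t\delta)-l(v)$ lies in $[-3\eta,3\eta]$.

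The function $f$ is concave, $f(0)=0$, and $f'(0)$ is bounded away from zero. If $f'(0)<0$, the condition forces $t=O(\eta)$. If $f'(0)>0$, then $f$ rises at least linearly to a fixed positive height. After that it either keeps increasing, when $\delta\ge0$, or falls to $-\infty$ within a bounded interval. In the latter case, concavity bounds its slope away from zero as it crosses the band again. In all cases $t$ lies in a set of length $O(\eta)$.

By Assumption B, the distribution of $x$ is bounded by a constant times $dv\,dt$. So (9) has probability $O(\eta^d)$. The divergence between the samples is $O(n\eta^{2p+d})=O(1)$, and $g_1(x^*)-g_0(x^*)$ is of order $\eta^p$.

**PART (b).** Choose $q\ne0$ orthogonal to $V$. Then $q^\top X=q_0+q^\top U$ for a constant $q_0$. Take $x^*$ with $q^\top x^*/g_0(x^*)\ne q^\top\mathbf 1$. Let $\chi$ be smooth and compactly supported, equal to one at the first of these numbers and zero at the second. For $R\ge1$ and $\epsilon=cR^{-p}$, define

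$$B(x)=\epsilon\,\chi\Big(\frac{q^\top x}{g_0(x)}\Big)\kappa\Big(\frac{\mathbf 1^\top x}{dR\,g_0(x)}\Big).$$

On its support $x_a/g_0(x)=O(R)$. Its derivatives in $\log x$ of order at most $p$ are therefore $O(c)$.

Let $\Lambda(s)$ be the unique solution of $\Lambda+\epsilon\chi(se^{-\Lambda})=0$. For small $c$, the implicit function theorem shows that $\Lambda$ has $C^p$ norm $O(\epsilon)$, and it vanishes outside the support of $\chi$. Hence

$$h_1(\gamma,u)=\log\gamma+\Lambda\big[(q_0+q^\top u)/\gamma\big]$$

satisfies (6).

If $\max_aX_a/\min_aX_a\le R$, the factor $\kappa$ equals one. Then $-B(X)$ solves the equation for $\Lambda$ at $s=q^\top X/g_1(X)$, so $h_1[g_1(X),U]=l(X)$. The total variation distance between the samples is therefore at most $n\Pr(\max_aX_a/\min_aX_a>R)$.

For lognormal inputs, this tends to zero when $\log R$ is a large enough multiple of $\sqrt{\log n}$. The separation at $x^*$ is of order $R^{-p}$. ■

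### A.3 Proof of Theorem 5

We may assume that $x^*$ is off the diagonal. Represent rays by $\theta(x)\in\mathbf 1^\perp$, as above.

Take two distinct points $x,y$ of the isoquant $\{g_0=1\}$. Matching in direction $y-x$ defines a map from a neighborhood of $\theta(x)$ to a neighborhood of $\theta(y)$. Call such a map a *step*. By the implicit function theorem, a step varies continuously in $C^1$ under small changes of its direction and small $C^2$ changes of $g$.

**A CONTRACTING CHAIN.** A step in direction $\lambda e_a-e_b$ sends $(x_a,x_b)$ to $(\lambda x_b,x_a/\lambda)$. Two such steps, with parameters $\lambda$ and $\lambda'$, translate $\theta$ by $\log(\lambda'/\lambda)(e_a-e_b)$. For any given ratio, $\lambda$ can be chosen so that neither chord is degenerate. Hence every translation is locally a composition of steps.

Let $k=d-1\ge2$ and $t\ne1$. Consider the step from $\mathbf 1$ to $(t,\dots,t,t^{-k})$. A vector $v$ with $v_d=0$ and $\mathbf 1^\top v=0$ is tangent to the isoquant at both ends. The derivative of the step therefore multiplies it by $1/t$.

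For the remaining direction $(1,\dots,1,-k)$, restrict attention to the curve $(s,\dots,s,s^{-k})$. The step preserves $\sigma s+s^{-k}$, where $\sigma=(1-t^{-k})/(t-1)$. The multiplier in this direction is thus

$$\frac{\sigma-k}{\sigma t-kt^{-k}} .$$

It tends to $-1/k$ as $t\to0$, and to $-k$ as $t\to\infty$.

Follow each such step by a translation back to $\theta=0$. Do this twice with a small value $t_1$, and then once with a much larger value $t_2$. The resulting map fixes $0$. Its multipliers on the two orthogonal subspaces are $1/(t_1^2t_2)$ and approximately $-1/k$. It is therefore a contraction of a small closed ball into the interior of that ball. Add one step that carries $\theta(x^*)$ to $0$.

Choose distinct means in $C$ whose differences include all the directions used. For nearby means and small $\rho$, the composite map remains a uniform contraction of the ball into itself, and the extra step still lands in the ball.

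**THE ERROR.** Scale every matched pair used above to have the form $(x,x+\delta)$, with $\delta\in D$. These pairs lie in a fixed compact subset of $C$. The slopes of $g$ along $\delta$ at their ends are bounded away from zero. Let $\omega$ have compact support in $C$ and equal one on a neighborhood of this set.

On compact sets, the $r_j$ have uniformly bounded derivatives up to order $p$, and the design densities are bounded above and below. Under these conditions, local polynomial estimators have uniform error $O_p[(\log n/n)^{p/(2p+d)}]$, uniformly over the class (Stone, 1982). By (2), the same bound holds for $\sup_{\mathcal M}|\widehat Q-Q|$, and hence for $Q(\widehat g)$.

Suppose that $Q(\widehat g)\le\epsilon$, with $\epsilon$ small. Slide a matched pair backward or forward by a large fixed multiple of $\epsilon\delta$. Since $\gamma\partial_\gamma h\ge1/2$, the regression difference then exceeds $\epsilon$ in absolute value, with opposite signs in the two cases. The definition of $Q$ and (2) show that $\log(\widehat g/g)$ changes by $O(\epsilon)$ in each step.

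Apply the contraction $O(\log(1/\epsilon))$ times to $0$ and to the image of $\theta(x^*)$. The two resulting points are within $\epsilon$ of each other. The function $\log(\widehat g/g)$ is Lipschitz in $\theta$ by (2), and it vanishes at $0$. Its value at $x^*$ is therefore $O(\epsilon\log(1/\epsilon))$. ■

### A.4 Lemmas

Throughout this section, A3 and Condition R hold. Lemma 1 carries values of $\varphi$ out to $F^*$. Lemmas 2 and 3 solve the limiting problem on the boundary.

**LEMMA 1.** *Let $\varphi$ be as in Section A.1. Fix $x\in C$, $\eta>0$ and $\epsilon_m\downarrow0$. Along a subsequence, there are points $y_m\to y\in F^*$ with $g(y_m)=\epsilon_m$ and $|\varphi(y_m)-\varphi(x)|\le\eta$.*

**LEMMA 2.** *Let $d\ge3$, and let $\psi$ be regular and invariant. Let $\delta_1,\delta_2,\delta_3\in D$ be pairwise nonparallel vectors in a two-dimensional subspace $P$. For almost every translate $x+P$ that meets $C$, either the polygon $\bar C\cap(x+P)$ has exactly two sides, or $\psi$ is constant on each of its open sides.*

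**LEMMA 3.** *Let $d\ge3$, or let $d=2$ with the $\log s_\delta$ not contained in any set $c+a\mathbb Z$. Then every regular invariant function is constant on $F^*$.*

**PROOF OF LEMMA 1.** Scale $x$ so that $g(x)=1$, and put

$$A=\{y\in C\cap(x+V):g(y)=1,\ \varphi(y)=\varphi(x)\}.$$

This set is closed in $\mathbb R^d$ and contains every point matched to one of its points. Pass to a subsequence along which $\epsilon_mA$ converges to a closed set $L$ in the sense of Kuratowski. This means that every point of $L$ is a limit of points of $\epsilon_mA$, and every cluster point of such a sequence lies in $L$. We have $0\in L\subset V\cap\partial C$.

Choose $z\in L$ with the fewest zero coordinates, and let $J$ be the set of those coordinates. In a small closed ball $\mathcal B$ about $z$, every point of $L$ vanishes on $J$.

We claim that some $\delta\in D$ is positive on all of $J$. Suppose not, so that every $\delta\in D$ has a negative coordinate in $J$. The range of the matrix $\sum_{\delta\in D}\delta_J\delta_J^\top$ is the projection of $V$ on the coordinates in $J$. By Condition R, this range contains a positive vector. So there is a vector $\ell$, supported on $J$, with

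$$\sum_{\delta\in D}(\ell^\top\delta)\,\delta_a>0\qquad(a\in J). \tag{10}$$

Let $z_m$ maximize $f(y)=\ell^\top y-\|y-z\|^2$ over $\epsilon_mA\cap\mathcal B$. Since $z$ is the unique maximizer over $L\cap\mathcal B$, we have $z_m\to z$.

Concavity and Euler's identity give $\mathbf 1^\top\nabla g(z_m)\ge1$ and $z_m^\top\nabla g(z_m)=\epsilon_m$. Along a subsequence, $\nabla g(z_m)/\mathbf 1^\top\nabla g(z_m)$ therefore converges to a nonzero $q\ge0$ supported on $J$. By (10), $\sum_\delta(\ell^\top\delta)(q^\top\delta)>0$. Since $D=-D$, some $\delta\in D$ has both $\ell^\top\delta>0$ and $q^\top\delta>0$.

For large $m$, the function $g$ initially rises from $z_m$ in this direction. It then falls to zero within distance $o(1)$, because $\delta$ has a negative coordinate in $J$. So $z_m$ is matched to a point $z_m+t_m\delta\in\epsilon_mA\cap\mathcal B$ with $0<t_m\to0$. The value of $f$ there is larger by $t_m[\ell^\top\delta+o(1)]>0$. This contradiction proves the claim.

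Fix $\delta\in D$ positive on $J$. It has a negative coordinate, so $z\ne0$. Take any $z_m\in\epsilon_mA$ with $z_m\to z$. If $\dim V=2$, then $z\in F^*$ and we are done.

Otherwise, multiply the coordinates of $z$ by fixed factors in $[1,e^\eta]$ to obtain $z'$. Choose the factors so that $\min_{\delta_b<0}z'_b/|\delta_b|$ is attained only once. This is possible because the coordinates involved are positive. Then $T_\delta z'\in F$.

Apply the same factors to $z_m$ to obtain $z'_m$. Monotonicity and homogeneity give $\epsilon_m\le g(z'_m)\le e^\eta\epsilon_m$ and $|\varphi(z'_m)-\varphi(x)|\le\eta$. Since $g$ is positive inside the chord from $z'$ to $T_\delta z'$, the points matched to $z'_m$ in direction $\delta$ exist for large $m$ and converge to $T_\delta z'$. Rescale them to level $\epsilon_m$ and take a convergent subsequence. ■

**PROOF OF LEMMA 2.** Write $T_i=T_{\delta_i}$, and let $\Gamma$ be the boundary of the polygon. Starting from $y_0\in\Gamma$, apply $T_1,T_2,T_3,T_1,T_2,T_3$ in turn to obtain $y_1,\dots,y_6$. Call $y_0$ *exceptional* if, for some labeling of the three directions, all these points lie in $F$, $y_6=y_0$, and none of $y_1,\dots,y_5$ lies in the facet of $y_0$.

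Almost every translate has the following three properties.

(i) *Its open sides lie in $F$.* Otherwise a side lies in a subspace $W=\{y_a=y_b=0\}$ that meets $P$ in a line. Then $x$ lies in the proper subspace $W+P$.

(ii) *No $T_i$ sends a vertex to a different vertex.* Otherwise, writing $\delta=\delta_i$, the first vertex lies in $W=\{y_a=y_b=0,\ y_c/\delta_c=y_{c'}/\delta_{c'}\}$ for four distinct indices. Since $\dim W=d-3$, the subspace $W+P$ is again proper.

(iii) *Its exceptional points have length zero.* Fix the facets $F_{a_0},\dots,F_{a_5}$ that are visited. Then $y_5=\Pi y_0$, where $\Pi$ is a product of five linear projections, each along the current direction onto $\{y_{a_i}=0\}$. Since $a_i\ne a_0$, we have $\Pi e_{a_0}=e_{a_0}$. Also $\Pi\delta_1=0$. Closure requires $y_0$ to lie in the subspace $\{y:\Pi y-y\in\mathbb R\delta_3\}$. This subspace contains $e_{a_0}$ but not $\delta_1$, so it cannot contain the hyperplane $\{y_{a_0}=0\}$. The exceptional points are therefore null in $F$, and Fubini's theorem gives (iii).

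Fix such a translate with at least three sides. Let $\mu$ be the measure $|\psi'|\,ds$ on $\Gamma$, where $s$ is arc length. Each $T_i$ preserves $\mu$. We suppose that $\mu\ne0$ and contradict (iii).

The curve $\Gamma$ is a topological circle or line, and each $T_i$ reverses its orientation. The map $T_i$ has two fixed points in the first case and one in the second. These are vertices, because no side is parallel to $\delta_i$.

Let $\Sigma$ be the set of vertices fixed by all three maps. The measure $\mu$ is locally finite on the open sides by regularity. By (ii) and invariance, it is also locally finite at vertices outside $\Sigma$. The set $\Gamma\setminus\Sigma$ has one or two components.

On each component, let $\tau$ be a distribution function of $\mu$. If the component is a circle, $\tau$ is defined modulo the total mass $M$. The function $\tau$ is continuous and monotone. For $\mu$-almost every $y$, no other point of the component has the same value of $\tau$.

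*Case 1: one component.* In the coordinate $\tau$, each $T_i$ acts as a reflection, whose fixed points are the images of the vertices fixed by $T_i$. The three reflections are distinct, because $T_iy\ne T_jy$ for $y\in F$ and $i\ne j$.

Take three consecutive fixed points of these reflections. Choose the labels, origin and orientation so that they are $-\alpha,0,\beta$, belonging to $T_1,T_2,T_3$ respectively, with $0<\alpha\le\beta$. On a circle we also have $2(\alpha+\beta)<M$.

If $\tau(y_0)=t\in(-\alpha,0)$, the coordinates of $y_1,\dots,y_6$ are

$$-2\alpha-t,\qquad2\alpha+t,\qquad2\beta-2\alpha-t,\qquad t-2\beta,\qquad2\beta-t,\qquad t .$$

The first five lie outside $[-\alpha,0]$, also modulo $M$. The side containing $y_0$ has all its coordinates in $[-\alpha,0]$, since the ends of this interval are images of vertices. So $\mu$-almost every such $y_0$ is exceptional. These points have mass $\alpha>0$, contrary to (iii).

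*Case 2: two components.* Each $T_i$ exchanges the components $\Gamma_1$ and $\Gamma_2$. Orient both away from one vertex in $\Sigma$. Then $\tau_2(T_iy)=\tau_1(y)+c_i$ for $y\in\Gamma_1$, and the $c_i$ are distinct for the same reason as before. The range of $\tau_1$ is an interval invariant under translation by $\pm(c_1-c_2)$, so it is $\mathbb R$. The same holds for $\tau_2$.

Since there are at least three sides, one component contains a vertex. Say it is $\Gamma_1$, and put $\tau_1=0$ at that vertex. Label the directions so that $c_2$ is the largest.

If $\tau_1(y_0)=t$, then $y_1,y_3,y_5\in\Gamma_2$. The points $y_2,y_4,y_6$ have coordinates $t+c_1-c_2$, $t+c_3-c_2$ and $t$. For small $t>0$, the vertex separates $y_0$ from both $y_2$ and $y_4$. The exceptional points again have positive mass, contrary to (iii). ■

**PROOF OF LEMMA 3.** Let $\psi$ be regular and invariant.

*Two inputs.* On the $x_1$-axis, $T_{\delta'}T_\delta$ is multiplication by $s_\delta/s_{\delta'}$. By hypothesis, these ratios generate a dense subgroup of $(0,\infty)$. So $\psi$ is constant on that axis, and by invariance it has the same value on the other.

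*The case $d\ge3$, $\dim V=2$.* The wedge $V\cap\bar C$ is bounded by two rays, which lie in different facets $F_a$ and $F_b$. Parametrize the translates $x+V$ by vectors $x$ with $x_a=x_b=0$.

If $x$ is small and has a negative coordinate, its polygon has sides in $F_a$ and $F_b$ that do not meet. It therefore has at least three sides. Apply Lemma 2 to the differences of three affinely independent means, and let such $x$ tend to zero while avoiding the null set in that lemma. By continuity, $\psi$ is constant on each of the two rays. The constants agree because $T_\delta$ exchanges the rays.

*The case $\dim V\ge3$.* Put $V_a=V\cap\{y_a=0\}$. We first show that the derivative of $\psi$ vanishes on $V_a$ almost everywhere on $F_a$.

The group generated by the $T_\delta$ is countable and preserves null sets. So we may restrict attention to a set of full measure in $F$ that is preserved by the group and has two further properties. At each of its points $\psi$ is differentiable. Also, the conclusion of Lemma 2 holds for the polygon through that point, for every affinely independent triple of means.

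Let $N$ be the set of these points where the derivative does not vanish on the relevant $V_a$. Near such a point, $T_\delta$ is a linear projection along $\delta$ that maps $V_a$ onto some $V_b$. Hence the group preserves $N$.

Suppose that $x\in N\cap F_a$, and let $\xi$ be the gradient of $\psi$ there, with $\xi_a=0$. The planar points $\zeta_j=(\pi_{ja},\xi^\top\pi_j)$ have distinct first coordinates. They are not all collinear, since otherwise $\xi$ would annihilate $V_a$.

Color each pair $\{i,j\}$ by the facet that contains $T_{\pi_i-\pi_j}x$. Suppose that $\zeta_i,\zeta_j,\zeta_k$ are not collinear. Then the corresponding differences of means span a plane $P$, and $\xi$ does not annihilate $P\cap\{y_a=0\}$. By Lemma 2, the polygon through $x$ has only two sides. The three pairs therefore have the same color.

If instead $\zeta_i,\zeta_j,\zeta_k$ are collinear, choose $\zeta_l$ off their line. Then $\{i,j\}$, $\{i,l\}$ and $\{i,k\}$ have the same color. It follows that all pairs have one color, say $F_b$. The same reasoning applies at every point of the orbit of $x$. Since the $T_\delta$ are involutions, the whole orbit alternates between $F_a$ and $F_b$.

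Rescale each direction so that $\delta_a=1$. On the part of the orbit in $F_a$, the map $T_{\delta'}T_\delta$ agrees with the linear map

$$y\mapsto y+y_b\,\frac{\delta'-\delta}{\delta_b}.$$

These linear maps generate a group that keeps $x$ in $F_a$. Each element has the form $y\mapsto y+y_bw$, and it multiplies $y_b$ by $1+w_b$.

If $w_b=0$, the powers of the element send $x$ to $x+kx_bw$ for all $k\in\mathbb Z$. These points stay in $F_a$ only if $w=0$. Every commutator has $w_b=0$, so the group is abelian. Commutation means $w_bw'=w'_bw$, so all the vectors $w$ are parallel. Then all differences $\delta'-\delta$ of the rescaled directions are parallel, and $\dim V\le2$. This contradiction shows that $N$ is empty.

Finally, fix $\delta\in D$. For $x\in C$, let $\Psi(x)$ be the value of $\psi$ at an end in $F$ of the chord through $x$ in direction $\delta$. By invariance, this is unambiguous. It is undefined only if both ends have at least two zero coordinates, which confines $x$ to finitely many subspaces of codimension two. Elsewhere $\Psi$ is locally Lipschitz, and its derivative along $V$ vanishes almost everywhere.

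By Condition R and A3(b), there is $v\in V\cap C$ whose ratios $v_a/\delta_a$ are all distinct. The chord through $v$ then has an end $v'\in F$.

For almost every $x\in C$, the ray $\{x+tv:t\ge0\}$ misses the subspaces just described, and $\Psi$ is constant on it. For large $t$, the chord through $x+tv$ has an end $tv'+O(1)$ in the facet of $v'$. Regularity gives $\Psi(x)=\lim_{t\to\infty}\psi(tv')$, which does not depend on $x$. So $\Psi$ is constant almost everywhere, and by continuity $\psi$ is constant on $F$. ■
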